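# Denoising Implicit Variational Inference Can Cycle Forever at Arbitrarily Small Score Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising Implicit Variational Inference (DIVI) trains a semi-implicit distribution by inserting a learned score into the pathwise gradient of the evidence lower bound (ELBO). Its convergence guarantee has a residual term proportional to the squared score error. We show that this term is sharp in order, and that a uniformly small score error does not control where the iterates go.

Fix a smooth target, a smooth score model, and a path of semi-implicit distributions that avoids the target and whose scores the model represents exactly. Under rank conditions on the model, we construct, for every small $\delta$, a one-parameter variational family that satisfies the assumptions of the guarantee with constants independent of $\delta$. The fitted score has error $O(\delta)$ throughout this family, yet DIVI with accurate inner fits travels back and forth along the path forever. If the ELBO varies along the path, the averaged squared gradient is $\Theta(\delta^2)$ for small steps and long runs.

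The conditions hold along explicit paths for two kinds of model. The first is any linear readout of smooth, polynomially bounded features that include the affine functions and a non-polynomial function. The second is any fully trained one-hidden-layer tanh network with a skip connection, at a local optimum of the score loss. The cycles are driven by the curl of the plug-in gradient. For energy-based score models, its Fisher norm on the path is exactly $\sqrt{\rho-1}$, where $\rho$ is the worst-case ratio of the asymptotic variances of score matching and maximum likelihood.

## 1 Introduction

Variational inference approximates a posterior by maximizing the ELBO over a family of distributions. Semi-implicit families mix a tractable conditional distribution over the output of a generator (Yin and Zhou, 2018). They are flexible, but their ELBO gradient involves a marginal score that has no closed form. Titsias and Ruiz (2019) estimate this score by Markov chain Monte Carlo. DIVI (Wang et al., 2026) fits a model to it by denoising score matching (Vincent, 2011).

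Wang et al. bound the averaged squared ELBO gradient along DIVI by a vanishing optimization term plus a multiple of the squared score error. Their proof treats the error as an arbitrary bias. The residual of a least-squares fit is highly structured, so one might hope for more. For example, DIVI with a fixed network might ascend a slightly perturbed ELBO. It would then settle down, and an accurate score would keep it from losing much ground.

In this paper, we show that both hopes are false. We leave the target, the score model and the fitting rule as they are, and choose only the variational family. Our contributions are as follows.

- **DIVI can be made to follow a prescribed path.** Along any path satisfying Assumptions A–C below, DIVI can be kept moving forever with arbitrarily small score error. For the standard Gaussian target and the linear readouts of Section 6.1, it repeatedly comes as close to the posterior as we like and then moves as far away as we like.
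- **A matching lower bound for a fixed score model.** At every small error level $\delta$, the averaged squared gradient on our family is of order $\delta^2$, provided the ELBO varies along the path. The ELBO is also lost at the largest rate, in order, that the score error permits.
- **An exact formula for the obstruction.** We compute the curl of the plug-in gradient on the path. If it vanishes, the average drift around nearby cycles drops from order $\delta$ to $O(\delta^2)$. For energy-based models, it measures the statistical inefficiency of score matching.

## 2 Background

### 2.1 Semi-implicit Variational Family

Fix $\sigma>0$, and let $\epsilon,u\sim\mathcal N(0,I_d)$ be independent. A *generator* is a smooth map $\mu:\mathbb R^d\to\mathbb R^d$ of at most linear growth. We write $q_\mu$ for the density of
$$z=\mu(\epsilon)+\sigma u,$$
and $s_q=\nabla\log q$ for the score of a density $q$. For a target density $p$, the ELBO is, up to a constant, $\mathcal L(\mu)=-\mathrm{KL}(q_\mu\|p)$. Its derivative in the direction of a generator $w$ is
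$$d\mathcal L_\mu(w)=\mathbb E\big[(s_p-s_{q_\mu})(z)\cdot w(\epsilon)\big].\tag{1}$$
A variational family is a map $\phi\mapsto\mu_\phi$. Our families have a scalar parameter, and we abbreviate $q_\phi=q_{\mu_\phi}$ and $\mathcal L(\phi)=\mathcal L(\mu_\phi)$.

### 2.2 Denoising Implicit Variational Inference

DIVI uses a score model $s_\psi$ with finitely many parameters. Up to a term free of $\psi$, its denoising loss equals
$$\mathcal E^2(\mu,\psi)=\mathbb E_{q_\mu}\|s_\psi-s_{q_\mu}\|^2.$$
At iteration $n$, an inner loop on this loss produces $\psi_n$. Then $N$ fresh samples give the update
$$\phi_{n+1}=\phi_n+\eta_n\hat g_n,\qquad \hat g_n=\frac1N\sum_{i=1}^N(s_p-s_{\psi_n})(z_i)\cdot\partial_\phi\mu_{\phi_n}(\epsilon_i).$$
Let $\mathcal F_n$ be the history before the inner loop, and let $\mathcal E_n=\mathcal E(\mu_{\phi_n},\psi_n)$.

For constant $\sigma$, the assumptions of Wang et al. (2026) are:

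- **(S1)** $\mathcal L$ is twice continuously differentiable and $L$-smooth.
- **(S2)** $\mathbb E_{q_\phi}\|s_p\|^4$ and $\mathbb E_{q_\phi}\|s_\psi\|^4$ are uniformly bounded.
- **(S3)** $\mathbb E\|\partial_\phi\mu_\phi(\epsilon)\|^4$ is uniformly bounded.

Their Theorem 4.4 states that, for a constant step $\eta\le1/(4L)$,
$$\frac1T\sum_{n<T}\mathbb E\,\mathcal L'(\phi_n)^2\le\frac{4\Delta_0}{\eta T}+\frac{2\eta L\Sigma^2}{N}+\frac{3J}{T}\sum_{n<T}\mathbb E\,\mathcal E_n^2.\tag{2}$$
Here $\Delta_0=\sup\mathcal L-\mathcal L(\phi_0)$, and $J,\Sigma$ depend only on $d$ and the moment bounds.

## 3 Construction

We first specify the path that DIVI will follow, which we call the *route*.

**Assumption A.** The functions $\log p(z)$ and $(\psi,z)\mapsto s_\psi(z)$ are smooth. They and all their derivatives grow at most polynomially in $z$, locally uniformly in $\psi$.

**Assumption B.** The route $(\bar\mu_t)_{t\in[0,1]}$ is a smooth curve in a finite-dimensional space of generators, and the image of each $\bar\mu_t$ contains an open set. Write $\bar q_t=q_{\bar\mu_t}$. There is a smooth curve $\bar\psi_t$ such that $s_{\bar\psi_t}=s_{\bar q_t}$ and the fields $f_j=\partial_{\psi_j}s_\psi|_{\psi=\bar\psi_t}$ are linearly independent.

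Put $D(t)=\mathrm{KL}(\bar q_t\|p)$ and $\zeta_t=s_p-s_{\bar q_t}$. At a given $t$, inner products are taken in $L^2(\bar q_t)$.

**The fitted score.** Let $\mathcal M$ be any finite-dimensional space of generators containing the route. All population quantities below are smooth on $\mathcal M$ by Lemma A.1.

The function $\mathcal E^2(\bar\mu_t,\cdot)$ vanishes at $\bar\psi_t$, where its Hessian is $2G_t$ with $G_t=(\langle f_j,f_k\rangle)_{jk}\succ0$. By compactness and the implicit function theorem, for all small $x\in\mathcal M$ the loss $\mathcal E^2(\bar\mu_t+x,\cdot)$ is strongly convex on a ball of fixed radius around $\bar\psi_t$. It has a unique minimizer $\psi^*(t,x)$ in that ball. This minimizer is smooth and locally depends only on $\bar\mu_t+x$. For a model linear in $\psi$, it is the global minimizer.

The mean DIVI gradient at this fit is the linear form
$$\omega_{t,x}(w)=\mathbb E\big[(s_p-s_{\psi^*(t,x)})(z)\cdot w(\epsilon)\big],\qquad z=(\bar\mu_t+x)(\epsilon)+\sigma u.$$
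On the route it is exact: $\omega_t:=\omega_{t,0}=d\mathcal L_{\bar\mu_t}$. Define its derivative and its curl by
$$H_t(w,w')=\frac{d}{d\lambda}\Big|_{\lambda=0}\omega_{t,\lambda w}(w'),\qquad \Omega_t(w,w')=H_t(w,w')-H_t(w',w).$$

**The curl.** For a vector field $f$, put
$$\mathcal S_tf=\operatorname{div}f+s_{\bar q_t}\cdot f,\qquad A_tf=-\nabla\mathcal S_tf.$$
Let $\mathcal T_t=\operatorname{span}(f_j)$, with orthogonal projection $\Pi_t$. Define
$$\mathcal T_t^0=\{f\in\mathcal T_t:A_tf\in\mathcal T_t\},\qquad r_t=\dim\mathcal T_t-\dim\mathcal T_t^0.$$
We call $r_t$ the *defect*. For a generator $w$, let $v_w(z)=\mathbb E[w(\epsilon)\mid z]$, with $z=\bar\mu_t(\epsilon)+\sigma u$.

**Proposition 3.1.** Under Assumptions A and B, the operator $K_t=(I-\Pi_t)A_t\Pi_t$ satisfies
$$\Omega_t(w,w')=\langle(K_t-K_t^*)v_w,v_{w'}\rangle.$$
The operator $K_t-K_t^*$ has rank $2r_t$ and vanishes on $\mathcal T_t^0$.

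The curl does not depend on the target. We need it to be nonzero on directions that leave the ELBO unchanged to first order. The next assumption guarantees this.

**Assumption C.** For every $t$, we have $\bar q_t\ne p$, and either $r_t\ge2$, or $r_t=1$ and $\zeta_t$ is not orthogonal to $\mathcal T_t^0$.

**Lemma 3.2.** Under Assumptions A–C, there are smooth curves $X_t,Y_t,Z_t$ in a finite-dimensional subspace of $C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that
$$\omega_t(X_t)=\omega_t(Y_t)=0,\qquad\omega_t(Z_t)=1,\qquad\Omega_t(X_t,Y_t)=2.$$

**The family.** Set
$$\xi_t(\theta)=X_t\cos\theta+Y_t\sin\theta,\qquad k_t(\theta)=\int_0^\theta\big[1-H_t(\xi_t(\vartheta),\partial_\vartheta\xi_t(\vartheta))\big]\,d\vartheta.$$
The mean of $H_t(\xi_t,\partial_\theta\xi_t)$ over one turn is $\Omega_t(X_t,Y_t)/2=1$. Hence $k_t$ is $2\pi$-periodic.

For $0<\delta\le1$, let $\Lambda=1+2\max|D'|$ and $\nu=1/(\delta\lceil\Lambda/\delta^2\rceil)$. Then $\delta/(2\Lambda)\le\nu\le\delta/\Lambda$. Our family is
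$$\mu_\phi=\bar\mu_t+x,\qquad x=\delta\,\xi_t(\theta)+\delta^2k_t(\theta)Z_t,\qquad t=\sin^2(\nu\phi/2),\qquad\theta=\phi/\delta.\tag{3}$$
It has period $P=2\pi/\nu=\Theta(1/\delta)$.

The family spirals tightly around the route. In each turn, the curl gives the plug-in gradient a surplus of $2\pi\delta^2$, which pays for a small advance along the route. The term $k_tZ_t$ spreads this surplus evenly over the turn.

## 4 Theoretical Analysis

Fix a compact convex set $\Psi$ whose interior contains every $\bar\psi_t$. Positive constants $c,C,\delta_0$ may depend on the target, the model, the route, $\sigma$ and $\Psi$. They do not depend on $\delta$, $N$, $T$ or the step sizes. Along (3), write $\psi^*(\phi)=\psi^*(t,x)$, and let $g(\phi)=\omega_{t,x}(\partial_\phi\mu_\phi)$ be the mean DIVI gradient. Proofs are in Appendix A.

**Proposition 4.1.** Under Assumptions A–C, for $\delta\le\delta_0$ the family (3) has the following properties at every $\phi\in\mathbb R$.

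1. Conditions (S1)–(S3) hold, for $\psi\in\Psi$, with constants independent of $\delta$. Moreover, $|\mathcal L'(\phi)|\le C\delta$.
2. The fitted score satisfies $\mathcal E(\mu_\phi,\psi^*(\phi))\le C\delta$.
3. The family stays near the route: $\|\mu_\phi-\bar\mu_t\|_\infty\le C\delta$ and $|\mathrm{KL}(q_\phi\|p)-D(t)|\le C\delta^2$.
4. The drift is always positive: $\delta/2\le g(\phi)\le3\delta/2$.

A drift that is bounded above and below forces the iterates to spend time in every part of the cycle.

**Lemma 4.2.** Let $\phi_{n+1}=\phi_n+\eta\hat g_n$, where $\delta/4\le\mathbb E[\hat g_n\mid\mathcal F_n]\le2\delta$ and $\mathbb E\hat g_n^2\le V$. If $h\ge0$ is $C^1$ and has period $P$ and mean $\bar h$, then
$$\frac1T\sum_{n<T}\mathbb E\,h(\phi_n)\ge\frac{\bar h}{8}-\frac{\bar hP}{2\eta\delta T}-\frac{\eta V\|h'\|_\infty}{4\delta}.$$

Combining these results gives the lower bound.

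**Theorem 4.3.** Under Assumptions A–C, there are $c,C,\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Run DIVI on the family (3), from any $\phi_0$ and with any batch size $N$. Suppose the inner loop returns $\psi_n\in\Psi$ with
$$\mathbb E\big[\|\psi_n-\psi^*(\phi_n)\|^2\mid\mathcal F_n\big]\le c\delta^2.\tag{4}$$
Then $\mathbb E\mathcal E_n^2\le C\delta^2$ for all $n$, and:

**(a)** For deterministic positive steps with $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$, almost surely $\phi_n\to\infty$ and
$$\liminf_n\mathrm{KL}(q_{\phi_n}\|p)\le\min D+C\delta^2,\qquad\limsup_n\mathrm{KL}(q_{\phi_n}\|p)\ge\max D-C\delta^2.$$

**(b)** Suppose that $D$ is not constant. For a constant step $\eta\le c\min\{1,N\delta^2\}$ and every $T\ge C/(\eta\delta^2)$,
$$c\delta^2\le\frac1T\sum_{n<T}\mathbb E\,\mathcal L'(\phi_n)^2\le C\delta^2,\qquad\frac1T\sum_{n<T}\mathbb E\,\mathrm{KL}(q_{\phi_n}\|p)\ge\frac{\bar D}{32},$$
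where $\bar D$ is the mean of $\mathrm{KL}(q_\phi\|p)$ over one period.

In the regime of part (b), the first two terms of (2) are $O(\delta^2)$, and they vanish as $\eta\to0$ and $\eta T\to\infty$. So the residual in (2) cannot be replaced by any function of the averaged squared score error that is $o(\cdot)$ of its argument. This remains true if its constants may depend on the target and the score model.

Condition (4) includes exact inner fits. For linear models, it is also met by projected stochastic gradient descent with $O(\log(1/\delta))$ inner steps and inner batch size $O(\delta^{-2})$. Indeed, the inner loss is then a uniformly strongly convex quadratic whose stochastic gradients have bounded variance on $\Psi$. More inner work therefore does not remove the cycle.

The speed of the cycle is optimal in order. Under the mean flow $\dot\phi=g(\phi)$, Cauchy–Schwarz gives
$$\dot{\mathcal L}=\mathcal L'g\ge-\tfrac14(g-\mathcal L')^2\ge-\tfrac14\,\mathcal E^2\,\mathbb E\|\partial_\phi\mu_\phi\|^2.$$
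Thus, on any family satisfying (S3) with score error $O(\delta)$, losing a fixed amount of ELBO takes time at least $c\delta^{-2}$. A lap of (3) takes time $\Theta(\delta^{-2})$.

We next show that a nonzero defect is needed for a drift of order $\delta$ near the route.

**Proposition 4.4.** Suppose Assumptions A and B hold and $r_t=0$ for all $t$. Fix $\mathcal M$ and a norm on it. Let $\mu_\phi=\bar\mu_{t(\phi)}+x(\phi)$, where $t$ and $x$ are smooth with a common period $P$, $\|x\|\le\delta\le\delta_0$, and $|t'|+\|x'\|\le M$. Then
$$\Big|\frac1P\int_0^Pg(\phi)\,d\phi\Big|\le CM\delta^2,$$
where $C$ and $\delta_0$ may also depend on $\mathcal M$.

For example, $r_t=0$ on Gaussian routes when the model consists of all polynomial fields up to a fixed degree. With the affine model, the drift has zero mean around every cycle. In that case the fit is the score of the Gaussian with the mean and covariance of $q_\phi$, so $g$ is the derivative of $\mathbb E_{q_\phi}\log p+\frac12\log\det\operatorname{Cov}(q_\phi)$.

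Finally, the curl has a statistical meaning. Suppose $s_\psi=\nabla F_\psi$ with $F$ smooth. At $\bar\psi_t$, define the vector-valued functions
$$a=\partial_\psi F-\mathbb E_{\bar q_t}\partial_\psi F,\qquad\iota=-G_t^{-1}(\mathcal S_tf_j)_j.$$
The matrices $\Gamma_{\rm ML}=\mathbb E[aa^\top]^{-1}$ and $\Gamma_{\rm SM}=\mathbb E[\iota\iota^\top]$ are the usual asymptotic covariances of maximum likelihood and of the score matching estimator of Hyvärinen (2005). Let $\ell_w$ be the derivative of $\log q_\mu$ at $\bar\mu_t$ in direction $w$, so that $\|\ell_w\|$ is the Fisher norm of $w$.

**Proposition 4.5.** Under Assumptions A and B, let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $\Gamma_{\rm SM}\Gamma_{\rm ML}^{-1}$. Then
$$r_t=\#\{j:\rho_j>1\},\qquad\sup_{w,w'}\frac{\Omega_t(w,w')}{\|\ell_w\|\,\|\ell_{w'}\|}=\sqrt{\rho_1-1}.$$
The supremum is over $w,w'\in C_c^\infty$ of nonzero Fisher norm.

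## 5 Related Work

**Plug-in scores and biased gradients.** The closest result is the upper bound (2) of Wang et al. (2026). Lim et al. (2020) earlier used denoising score matching for entropy gradients, and separated approximation error from optimization error. Ajalloeian and Stich (2020) analyze stochastic gradient methods with biased oracles, and Shyam and Bullins (2026) prove lower bounds for such oracles. In those lower bounds the bias is chosen by an adversary. Here it comes from the least-squares fit of a model fixed before $\delta$ is chosen. We know of no earlier lower bound of this kind.

**Efficiency of score matching.** Forbes and Lauritzen (2015) give Gaussian models in which score matching equals maximum likelihood. Koehler et al. (2023) show that sparse cuts, as in multimodal distributions, can make it very inefficient. Nagai and Yano (2026) characterize when it is efficient. Proposition 4.5 identifies its inefficiency with the curl of a training algorithm.

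**Spirals.** Using fast small loops to move against a non-integrable one-form is a classical idea. It goes back to the accessibility theorems of Carathéodory (1909) and Chow (1939), and is standard in control theory (Sussmann and Liu, 1991). Tsitsiklis and Van Roy (1997) use a spiral-shaped approximator to make temporal-difference learning diverge. We borrow this idea. Our additions are the curl of the score-matching fit, the realization of the loops by semi-implicit generators, and the control of the score error and of (S1)–(S3) uniformly in $\delta$.

## 6 Examples

In both examples, $p$ is any target satisfying Assumption A.

### 6.1 Linear readouts

Let $s_\psi(z)=\psi\,\varphi(z)$, where $\psi$ is a matrix and $\varphi$ is a vector of linearly independent smooth features. Assume that the features and all their derivatives have polynomial growth. This covers random Fourier features and the last layer of frozen networks with tanh or softplus activations.

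**Corollary 6.1.** Suppose the features include $1,z_1,\dots,z_d$ and at least one function that is not a polynomial. Consider any smooth path $\mathcal N(m_t,\Sigma_t)$ with $\Sigma_t\succ\sigma^2I$ that avoids the stationary points of the ELBO over Gaussians. This path satisfies Assumptions B and C.

In particular, let $p=\mathcal N(0,I)$, $\sigma<1$ and $\alpha,R>0$. For every small $\delta$, there is a family with fitted score error $O(\delta)$ on which:

- in the setting of Theorem 4.3(a), the KL divergence is below $\alpha$ infinitely often and above $R$ infinitely often, almost surely;
- in the setting of Theorem 4.3(b), its expected time average is at least $R$.

### 6.2 Fully trained networks

Let
$$s_\psi(z)=\beta+Wz+\sum_{i=1}^kc_i\tanh(a_i^\top z+b_i),$$
with any width $k\ge1$ and all parameters trained. For distinct reals $\bar b_1,\dots,\bar b_k$, put
$$q^\circ(z)\propto e^{-\|z\|^2/2}\prod_{i=1}^k\cosh(z_1+\bar b_i).$$

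**Corollary 6.2.** If $\sigma<1$, every smooth path of translates $q^\circ(\cdot-m_t)$ that avoids $p$ satisfies Assumptions B and C. For every target, the path can be chosen so that $\max D-\min D$ is arbitrarily large.

## 7 Conclusion

For the score models above, the residual in the convergence guarantee of DIVI is sharp in order at every small error level. The algorithm need not ascend any objective, and it can lose an arbitrary amount of ELBO while its score stays uniformly accurate.

The result has limitations. The variational families are built for the purpose, and we do not claim that typical generators cycle. Their second derivatives in $\phi$ are of order $1/\delta$, which (S1)–(S3) allow. The constants depend on the score model, so we obtain no rate in its width. For nonlinear networks, the inner loop is assumed to track the local minimizer $\psi^*$. Finally, the lower bound concerns the averaged gradient in (2), not the best iterate, since a one-parameter cycle must cross stationary points of the ELBO.

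## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- C. Carathéodory. Untersuchungen über die Grundlagen der Thermodynamik. *Mathematische Annalen*, 1909.
- W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Mathematische Annalen*, 1939.
- P. G. M. Forbes and S. Lauritzen. Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra and its Applications*, 2015.
- K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 1996.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.
- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- J. H. Lim, A. Courville, C. Pal and C.-W. Huang. AR-DAE: Towards unbiased neural entropy gradient estimation. *ICML*, 2020.
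- M. Nagai and K. Yano. The geometry of Stein's method of moments: a canonical decomposition via score matching. arXiv:2603.12843, 2026.
- A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.
- H. J. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. *IEEE CDC*, 1991.
- M. K. Titsias and F. J. R. Ruiz. Unbiased implicit variational inference. *AISTATS*, 2019.
- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
- P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.
- Z. Wang, Z. Wu, L. Yu and C. Zhang. Denoising implicit variational inference. arXiv:2610.24509, 2026.
- M. Yin and M. Zhou. Semi-implicit variational inference. *ICML*, 2018.

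## Appendix A: Proofs

We drop the subscript $t$ when it is fixed.

### A.1 Two preliminary lemmas

Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I)$, so that $q_\mu(z)=\mathbb E\gamma(z-\mu(\epsilon))$. Jensen's inequality gives
$$q_\mu(z)\ge e^{-\operatorname{tr}\operatorname{Cov}(\mu(\epsilon))/(2\sigma^2)}\,\gamma(z-\mathbb E\mu(\epsilon)).\tag{5}$$

**Lemma A.1.** Under Assumption A, the quantities $\mathcal L(\mu)$, $\mathcal E^2(\mu,\psi)$ and $\mathbb E[(s_p-s_\psi)(z)\cdot w(\epsilon)]$ are smooth in $\psi$ and in $\mu,w\in\mathcal M$.

*Proof.* For the third quantity, use dominated convergence.

For the first two, take any partial derivative of $q_\mu(z)$ in $(\mu,z)$ and divide it by $q_\mu(z)$. The result is $\mathbb E[Q\mid z]$, where $Q$ is a polynomial in $u$ and in the values at $\epsilon$ of a basis of $\mathcal M$. By Jensen's inequality, these ratios have bounded moments of every order under $q_\mu$. By (5) and $q_\mu\le\sup\gamma$, we also have $|\log q_\mu(z)|\le C(1+\|z\|^2)$, locally uniformly in $\mu$.

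Hence every derivative in $(\mu,\psi)$ of $q_\mu\log(q_\mu/p)$ and of $q_\mu\|s_\psi-s_{q_\mu}\|^2$ has locally bounded $L^1(dz)$ norm. The Sobolev inequality in $(\mu,\psi)$ and Fubini's theorem show that the local suprema of these derivatives are integrable in $z$. We may therefore differentiate under the integral. ∎

**Lemma A.2.** Under Assumption B, as $w$ ranges over $C_c^\infty$, the fields $v_w$ are dense in $L^2(\bar q;\mathbb R^d)$. The functions $\ell_w$ are dense in the mean-zero subspace of $L^2(\bar q)$.

*Proof.* Let $h\in L^2(\bar q)$ and $m=\mathbb E\bar\mu(\epsilon)$. By (5), $h\in L^2(\mathcal N(m,\sigma^2I))$. So $h*\gamma$ is real analytic, and its derivatives at $m$ are nonzero multiples of the Hermite coefficients of $h$. Consequently, if $h*\gamma$ vanishes on an open set, then $h=0$. If its gradient vanishes on an open set, then $h$ is constant.

We have $\ell_w=\mathbb E[w(\epsilon)\cdot u\mid z]/\sigma$. For a field $f$ and a function $h$ in $L^2(\bar q)$, it follows that
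$$\langle f,v_w\rangle=\mathbb E\big[(f*\gamma)(\bar\mu(\epsilon))\cdot w(\epsilon)\big],\qquad\langle h,\ell_w\rangle=\mathbb E\big[\nabla(h*\gamma)(\bar\mu(\epsilon))\cdot w(\epsilon)\big].$$
If either expression vanishes for all $w$, then $f*\gamma$, respectively $\nabla(h*\gamma)$, vanishes on the image of $\bar\mu$. This image contains an open set, so $f=0$, respectively $h$ is constant. ∎

### A.2 Proof of Proposition 3.1

After integration by parts, the first-order condition for $\psi^*$ reads
$$0=\mathbb E_{q_\mu}\big[(s_\psi-s_{q_\mu})\cdot\partial_{\psi_j}s_\psi\big]=\mathbb E_{q_\mu}\big[s_\psi\cdot\partial_{\psi_j}s_\psi+\operatorname{div}\partial_{\psi_j}s_\psi\big].$$
At $(\bar\mu,\bar\psi)$, the first expression has $\psi$-derivative $G$. The second has derivative $\mathbb E[\nabla\mathcal Sf_j(z)\cdot w(\epsilon)]=-\langle Af_j,v_w\rangle$ in the direction $w$. So the fitted score changes at the rate
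$$\dot s=\sum_{j,k}f_j\,(G^{-1})_{jk}\,\langle Af_k,v_w\rangle.$$
Since $\Pi v=\sum_{j,k}f_k(G^{-1})_{kj}\langle f_j,v\rangle$, we obtain $\langle\dot s,v_{w'}\rangle=\langle v_w,A\Pi v_{w'}\rangle$. Differentiating $\omega$ now gives
$$H(w,w')=\mathbb E\big[w'(\epsilon)^\top\nabla\zeta(z)\,w(\epsilon)\big]-\langle v_w,A\Pi v_{w'}\rangle.$$

The first term is symmetric in $w,w'$, because $\zeta$ is a gradient. The operator $\Pi A\Pi$ is symmetric, because $\langle Af,f'\rangle=\langle\mathcal Sf,\mathcal Sf'\rangle$ for $f,f'\in\mathcal T$. Antisymmetrizing therefore leaves
$$\Omega(w,w')=\langle Kv_w,v_{w'}\rangle-\langle v_w,Kv_{w'}\rangle.$$
Finally, $K$ maps $\mathcal T$ into $\mathcal T^\perp$ with kernel $\mathcal T^0$, and vanishes on $\mathcal T^\perp$. Hence $K-K^*$ has rank $2r$ and vanishes on $\mathcal T^0$. ∎

### A.3 Proof of Lemma 3.2

*A fixed $t$.* We have $\omega(w)=\langle\zeta,v_w\rangle$, and $\zeta\ne0$ because $\bar q\ne p$. We claim that the skew form $\langle(K-K^*)v,v'\rangle$ is nonzero on $\zeta^\perp$.

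If $r\ge2$, its rank is at least four, and restriction to a hyperplane lowers the rank by at most two. If $r=1$, take a pair on which the form is nonzero. Add to each member a multiple of a field in $\mathcal T^0$ that is not orthogonal to $\zeta$, so that both members lie in $\zeta^\perp$. By Proposition 3.1, this does not change the value of the form.

Both $\omega$ and $\Omega$ depend on $v_w$ only through its projection onto the finite-dimensional space $\mathcal T+A\mathcal T+\mathbb R\zeta$. By Lemma A.2, every projection is attained by some $w\in C_c^\infty$. So there are $X,Y,Z\in C_c^\infty$ with $\omega(X)=\omega(Y)=0$, $\omega(Z)=1$ and $\Omega(X,Y)>0$.

*One space for all $t$.* For parameters $t'$ near $t$, rescale $Z$ and subtract multiples of it from $X$ and $Y$. The same relations then hold at $t'$. By compactness, a single finite-dimensional space $\mathcal W\subset C_c^\infty$ contains such a triple for every $t$.

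Since $\omega_t$ is nonzero on $\mathcal W$, we can choose $Z_t\in\mathcal W$ smoothly with $\omega_t(Z_t)=1$. Put $\pi_tw=w-\omega_t(w)Z_t$. The quadratic form
$$Q_t(X,Y)=\Omega_t(\pi_tX,\pi_tY)$$
on $\mathcal W\times\mathcal W$ is smooth in $t$ and takes a positive value for each $t$.

*A smooth choice.* Choose a partition $0=t_0<\dots<t_m=1$ and vectors $y_i\in\mathcal W\times\mathcal W$ such that $Q_t(y_i)>0$ for $t$ in a neighborhood of $[t_{i-1},t_i]$. Change the signs of $y_2,y_3,\dots$ in turn, so that the symmetric bilinear form of $Q_{t_i}$ is nonnegative on $(y_i,y_{i+1})$.

Then $Q_{t_i}$ is positive on the segment $[y_i,y_{i+1}]$, and so is $Q_t$ for $t$ near $t_i$. Moving smoothly along this segment during a short interval around $t_i$ gives a smooth curve $y_t$ with $Q_t(y_t)>0$. Apply $\pi_t$ to both components and rescale. ∎

### A.4 Proof of Proposition 4.1

Take $\mathcal M$ to be the span of the route and $\mathcal W$. All $O(\cdot)$ terms are measured in a fixed norm on $\mathcal M$ and are uniform in $\phi$ and $\delta$. Primes on $t$ and $\mu$ denote derivatives in $\phi$. From (3), $x=O(\delta)$ and $|t'|\le\nu/2$, and
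$$\mu'=\partial_\theta\xi_t+\delta\,(\partial_\theta k_t)Z_t+t'\,\partial_t\bar\mu_t+O(\delta^2),\qquad\mu''=-\delta^{-1}\xi_t+O(1).\tag{6}$$

*Part 1.* The generators $\mu_\phi$ and $\mu'$ stay in a bounded subset of $\mathcal M$, which gives (S2) and (S3). The form $d\mathcal L_{\bar\mu_t}=\omega_t$ vanishes on $\xi_t$ and $\partial_\theta\xi_t$. Therefore $d\mathcal L_{\mu_\phi}$ is $O(\delta)$ on both. By (6),
$$\mathcal L'=d\mathcal L_{\mu_\phi}(\mu')=O(\delta),\qquad\mathcal L''=d^2\mathcal L_{\mu_\phi}(\mu',\mu')+d\mathcal L_{\mu_\phi}(\mu'')=O(1).$$

*Part 2.* The function $x\mapsto\mathcal E^2(\bar\mu_t+x,\bar\psi_t)$ is smooth and nonnegative, and it vanishes at $x=0$. So it is $O(\|x\|^2)$. Replacing $\bar\psi_t$ by $\psi^*$ can only decrease it.

*Part 3.* The first bound holds because $x\in\mathcal W$ and $x=O(\delta)$. For the second, $\omega_t(x)=\delta^2k_t$, so Taylor's theorem gives $\mathcal L(\mu_\phi)=-D(t)+O(\delta^2)$.

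*Part 4.* Expand $\omega_{t,x}=\omega_t+H_t(x,\cdot)+O(\delta^2)$ and insert (6). Using $\omega_t(\partial_\theta\xi_t)=0$, $\omega_t(Z_t)=1$ and $\omega_t(\partial_t\bar\mu_t)=-D'(t)$, we get
$$g(\phi)=\delta H_t(\xi_t,\partial_\theta\xi_t)+\delta\,\partial_\theta k_t-t'D'(t)+O(\delta^2)=\delta-t'D'(t)+O(\delta^2).$$
The choice of $\Lambda$ gives $|t'D'(t)|\le\delta/4$. The claim follows for small $\delta$. ∎

### A.5 Proof of Lemma 4.2

Let $\Phi$ be an antiderivative of $h$. Since $h$ is nonnegative and periodic, $\Phi(b)-\Phi(a)\ge\bar h\,(b-a-P)$ for all real $a,b$. Thus
$$\mathbb E[\Phi(\phi_T)-\Phi(\phi_0)]\ge\bar h\,(\eta\delta T/4-P).$$
On the other hand, Taylor's theorem and $h\ge0$ give
$$\mathbb E[\Phi(\phi_{n+1})-\Phi(\phi_n)]\le2\eta\delta\,\mathbb E\,h(\phi_n)+\tfrac12\eta^2V\|h'\|_\infty.$$
Sum over $n<T$, compare the two bounds, and divide by $2\eta\delta T$. ∎

### A.6 Proof of Theorem 4.3

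For small $\delta$, we have $\psi^*(\phi)\in\Psi$. On $\Psi$, the map $\psi\mapsto s_\psi$ is Lipschitz into $L^2(q_\phi)$, uniformly in $\phi$ and $\delta$. Together with (S3) and Proposition 4.1(2), this gives
$$\big|\mathbb E[\hat g_n\mid\mathcal F_n,\psi_n]-g(\phi_n)\big|\le C\|\psi_n-\psi^*(\phi_n)\|,\qquad\mathcal E_n\le C\delta+C\|\psi_n-\psi^*(\phi_n)\|.$$
By (S2) and (S3), the conditional variance of $\hat g_n$ given $\mathcal F_n$ and $\psi_n$ is at most $C/N$. If the constant in (4) is small enough, Proposition 4.1(4) therefore yields
$$\delta/4\le\mathbb E[\hat g_n\mid\mathcal F_n]\le2\delta,\qquad\mathbb E\hat g_n^2\le V:=C(\delta^2+1/N),\qquad\mathbb E\mathcal E_n^2\le C\delta^2.$$

*(a)* The martingale $\sum_{j<n}\eta_j(\hat g_j-\mathbb E[\hat g_j\mid\mathcal F_j])$ is bounded in $L^2$, so it converges almost surely. The drift sums to infinity, and hence $\phi_n\to\infty$.

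Also $\sum_n\eta_n^2\hat g_n^2<\infty$ almost surely, so $\phi_{n+1}-\phi_n\to0$. Every point of $\mathbb R/P\mathbb Z$ is therefore a limit point of the iterates. Since $t(\phi)$ takes every value in $[0,1]$, Proposition 4.1(3) gives the two inequalities.

*(b)* The upper bound follows from $|\mathcal L'|\le C\delta$. For the lower bounds, apply Lemma 4.2 with $h=(\mathcal L')^2$ and with $h=\mathrm{KL}(q_\phi\|p)$. By Proposition 4.1(1), both satisfy $\|h'\|_\infty\le C\delta$.

For small $\delta$, the oscillation of $\mathcal L$ over a period is at least $(\max D-\min D)/2$. By Cauchy–Schwarz, the first choice of $h$ has
$$\bar h\ge\Big(\frac{\max D-\min D}{2P}\Big)^2\ge c_1\delta^2$$
for a constant $c_1>0$. The second choice has $\bar h=\bar D\ge\frac12\min D>0$, which is also at least $c_1\delta^2$ for small $\delta$.

Since $P\le C/\delta$, the condition on $T$ makes the second term in Lemma 4.2 at most $\bar h/16$. The condition on $\eta$, with $c$ small, makes the third term at most $c_1\delta^2/32\le\bar h/32$. Both time averages are therefore at least $\bar h/32$. ∎

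### A.7 Proof of Proposition 4.4

Consider the smooth one-form $\tilde\omega=\omega_{t,x}(\partial_t\bar\mu_t\,dt+dx)$ near $[0,1]\times\{0\}$ in $[0,1]\times\mathcal M$. The fit depends locally only on $\bar\mu_t+x$. So $d\tilde\omega$ at $(t,0)$ is the pullback of $\Omega_t$, which is zero by Proposition 3.1. It follows that $\|d\tilde\omega\|\le C\|x\|$.

Apply Stokes' theorem to the cylinder $(\lambda,\phi)\mapsto(t(\phi),\lambda x(\phi))$, with $\lambda\in[0,1]$. The boundary at $\lambda=0$ contributes $-\oint D'(t)\,dt=0$. The boundary at $\lambda=1$ contributes $\int_0^Pg$. The two tangent vectors of the cylinder have norms at most $\delta$ and $M$. Hence $|\int_0^Pg|\le C\delta\cdot\delta MP$. ∎

### A.8 Proof of Proposition 4.5

For smooth $h$ with polynomially bounded derivatives, $\langle h,\ell_w\rangle=\langle\nabla h,v_w\rangle$. Since $\nabla a_j=f_j$ and $Af_j=-\nabla\mathcal Sf_j$, the computation in Section A.2 becomes
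$$\Omega(w,w')=\sum_j\big(\langle a_j,\ell_w\rangle\langle\iota_j,\ell_{w'}\rangle-\langle\iota_j,\ell_w\rangle\langle a_j,\ell_{w'}\rangle\big).$$
Integration by parts gives $\mathbb E[a\iota^\top]=I$ and $\mathbb E\iota=0$.

After a linear change of the parameter $\psi$, we may assume that $\mathbb E[aa^\top]=I$ and $\mathbb E[\iota\iota^\top]=\operatorname{diag}(\rho_j)$. Then $\iota-a$ is orthogonal to $a$ and has covariance $\operatorname{diag}(\rho_j-1)$. So $\iota_j=a_j+\sqrt{\rho_j-1}\,b_j$, where the $a_j$, together with the $b_j$ for which $\rho_j>1$, are orthonormal and have mean zero. Thus
$$\Omega(w,w')=\sum_{j:\rho_j>1}\sqrt{\rho_j-1}\,\big(\langle a_j,\ell_w\rangle\langle b_j,\ell_{w'}\rangle-\langle b_j,\ell_w\rangle\langle a_j,\ell_{w'}\rangle\big).$$
By the density of the $\ell_w$, this form has Fisher norm $\sqrt{\rho_1-1}$ and rank $2\#\{j:\rho_j>1\}$. By Proposition 3.1 and the density of the $v_w$, its rank is also $2r$. ∎

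### A.9 Proof of Corollary 6.1

Take $\bar\mu_t(\epsilon)=m_t+(\Sigma_t-\sigma^2I)^{1/2}\epsilon$. Gaussian scores are affine and the features are independent, so Assumption B holds.

The operator $A$ preserves affine fields, so they all lie in $\mathcal T^0$. Moving a Gaussian along an affine field $f$ changes the ELBO at the rate $\langle\zeta,f\rangle$. Every direction in the Gaussian family arises in this way. Since $\bar q$ is not stationary, $\zeta$ is not orthogonal to $\mathcal T^0$. In particular, $\bar q\ne p$.

It remains to prove $r\ge1$. Suppose that $A\mathcal T\subset\mathcal T$. Then the finite-dimensional space $\mathcal S\mathcal T$ is invariant under $\mathcal S\nabla$, the Ornstein–Uhlenbeck generator of $\bar q$. This operator is symmetric, and its eigenspaces are finite-dimensional spans of Hermite polynomials in the principal coordinates of $\bar q$. Hence $\mathcal S\mathcal T$ consists of polynomials.

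Let $\varphi_i$ be a feature and $b$ a principal axis. Then $\mathcal S(\varphi_ib)$ is a polynomial, say of degree at most $m$. For every Hermite polynomial $h$ of degree greater than $m$,
$$0=\langle\mathcal S(\varphi_ib),h\rangle=-\langle\varphi_i,b\cdot\nabla h\rangle.$$
Every Hermite polynomial of degree at least $m$ is a multiple of some such $b\cdot\nabla h$. So every feature is a polynomial, which is a contradiction.

For $p=\mathcal N(0,I)$, take $\Sigma_t=I$ and $m_t=(\sqrt\alpha+\sqrt{200R}\,t)e_1$. Then $\zeta_t=-m_t$ is a nonzero constant field, $D(0)=\alpha/2$, and $D(t)\ge100Rt^2$. The mean of $\sin^4$ is $3/8$, so $\bar D\ge37.5R-C\delta^2\ge32R$ for small $\delta$. Now apply Theorem 4.3. ∎

### A.10 Proof of Corollary 6.2

Expanding the product of hyperbolic cosines shows that $q^\circ$ is a finite mixture of the laws $\mathcal N(je_1,I)$ with $|j|\le k$. So $q^\circ=q_{\mu^\circ}$, where $\mu^\circ$ transports $\mathcal N(0,I)$ to the corresponding mixture with covariance $(1-\sigma^2)I$. We take the quantile map in the first coordinate and a scaling in the others. This map is smooth and onto. By stochastic ordering, it differs from $\sqrt{1-\sigma^2}\,\epsilon$ by at most $k$.

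Let $\bar\mu_t=\mu^\circ+m_t$. The network represents $s_{\bar q_t}$ with $W=-I$, $\beta=m_t$, $a_i=c_i=e_1$ and $b_i=\bar b_i-m_{t,1}$. Its parameter derivatives are the coordinate affine fields, together with
$$\tanh(z_1+b_i)\,e_j,\qquad\operatorname{sech}^2(z_1+b_i)\,e_1,\qquad z_j\operatorname{sech}^2(z_1+b_i)\,e_1.$$

We use a pole argument, as in Fukumizu (1996). Continue these fields to complex $z_1$. The fields of unit $i$ have poles of order at most two at $z_*=-b_i+\mathrm i\pi/2$, where the fields of the other units are regular.

Consider a real linear combination that vanishes. Its double-pole coefficient at $z_*$ is a real affine function evaluated at $(z_*,z_2,\dots,z_d)$. This vanishes for all real $z_2,\dots,z_d$ only if the affine function is zero. The simple poles then force the tanh coefficients to vanish, and the affine part vanishes last. This proves Assumption B.

Next, take any nonzero field of the form
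$$f=\sum_{i=1}^k(\alpha_i+\alpha_i'z_1)\operatorname{sech}^2(z_1+b_i)\,e_1,$$
with real coefficients. Choose $i$ with $(\alpha_i,\alpha_i')\ne0$, and put $y=z_1-z_*$ and $\kappa=\alpha_i+\alpha_i'z_*\ne0$. Near $y=0$, we have $\tanh(z_1+b_i)\sim y^{-1}$ and $\operatorname{sech}^2(z_1+b_i)\sim-y^{-2}$. Therefore
$$\mathcal Sf\sim2\kappa y^{-3}-\kappa y^{-3}=\kappa y^{-3}.$$
So $Af$ has a pole of order four and does not lie in $\mathcal T$. These fields form a $2k$-dimensional subspace of $\mathcal T$ that meets $\mathcal T^0$ only at zero. Hence $r\ge2k\ge2$, which gives Assumption C.

Finally, at most one translate of $q^\circ$ equals $p$. Also $\mathrm{KL}(q^\circ(\cdot-m)\|p)\to\infty$ as $\|m\|\to\infty$, because the unit ball around $m$ keeps a fixed mass under the translate while its mass under $p$ tends to zero. A long segment on a ray that avoids the exceptional translate therefore makes $\max D-\min D$ arbitrarily large. ∎
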